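\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ev}{\mathrm{ev}}

\begin{document}
\title[Matrix completion beyond the cancellation range]
{The matrix completion problem beyond the cancellation range,
and the localization of high-pass filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 42C40; Secondary 55R50, 55Q55, 46L99}

\begin{abstract}
Packer and Rieffel proved that a continuous low-pass filter on $\T^n$, for a
dilation of determinant $\pm q$, has continuous high-pass filters if $q=2$ or
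$n\le 2q-2$. We replace this restriction by a necessary and sufficient
condition on the filter. For $n\le 4q-4$ the condition is read off from framed
level sets, and in the first dimensions past $2q-2$ it is a short list of
congruences. In every dimension we show that high-pass filters, if they exist
at all, can be chosen with Lipschitz constant linear in that of the low-pass
filter. For a finite filter of degree $N$ their coefficients can be made to
decay exponentially on the scale $N$. Finally, for every dilation matrix with
$q\ge3$ and $n\ge 2q-1$, we construct multiresolution analyses, generated by
compactly supported functions of arbitrarily high smoothness, which have no
integrable wavelets.
\end{abstract}
\maketitle

To pass from a multiresolution analysis to a wavelet basis one has to supply
high-pass filters to go with its low-pass filter. For an $n\times n$ dilation
matrix $A$ with $|\det A|=q$, this amounts to completing a unit vector in
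$\C^q$, depending on a point of $\T^n$, to a unitary matrix. A measurable
completion is always available. But the wavelets can be integrable only if the
completion is continuous, and their spatial extent is governed by the size of
its derivatives. So one wants to know both which filters can be completed
continuously and how regular the completion can be made.

Gr\"ochenig's theorem \cite{Gr}, in the form given in theorem 5.15 of
\cite{Wo}, provides $r$-regular wavelets for every $r$-regular multiresolution
analysis when $n\le 2q-2$. Packer and Rieffel \cite[Theorem 3.1]{PR} used
cancellation of projective modules to show that every continuous low-pass
filter has continuous high-pass filters when $n\le 2q-2$ or $q=2$. They also
gave a filter with $n=5$, $q=3$ which has none, and left open whether it can be
adjusted so as to come from a scaling function. The existence theorems for
several scaling functions \cite{AK}, \cite{CG} carry the analogous restriction
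on the dimension, and in the recent paper \cite{Bo2} the difficulty is avoided
by increasing the number of scaling functions. Some restriction is needed for
every $q\ge3$; this follows from Vaidyanathan's computation of the general
stable rank of $C(\T^n)$ \cite[Example 4.4]{Va}.

In Section 3 we determine which filters can be completed when $n>2q-2$. For
arbitrary $n$ the answer is a finite elimination procedure, which is
obstruction theory in a form adapted to the torus. The main point of that
section is that for $n\le 4q-4$, twice the range of \cite{PR}, the procedure
can be dispensed with. A filter can then be completed exactly when the framed
bordism classes of its level sets in the coordinate subtori lie in certain
subgroups, which depend only on $q$ and the dimension of the subtorus. For
$n\le\min(2q+4,4q-4)$ we write these conditions as congruences. The closest
topological work known to us is that of Hu \cite{Hu} and of Boyde and Taggart
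\cite{BT}, where stably trivial bundles in this range are described as a
quotient of a group of stable maps into a stunted projective space. The
indeterminacy in that description comes from $K^{-1}$ of the base. This group
vanishes for the projective spaces of \cite{Hu} but is large for a torus, and
our proof consists mostly in controlling the corresponding action of
unitary-valued functions.

Cancellation gives no estimates. In Section 4 we prove, for all $n$ and $q$,
that an $L$-Lipschitz unit vector ($L\ge1$) which has a continuous completion
has a $CL$-Lipschitz one, where $C$ depends only on $n$ and $q$. Ferry and
Weinberger \cite{FW} showed that null-homotopies have linear size when the
target has finite homotopy groups, and we use their idea. The classifying space
relevant here has infinite homotopy groups, and the linear bound is in fact
false for general trivial bundles over a torus. We show that for the completion
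problem the infinite groups can be discarded. For finite filters the
Quillen--Suslin theorem is known to give completions \cite{JM}, so for these
our estimate holds with no topological hypothesis. The constant $C$ is not
explicit.

In Section 5 we show that the obstructions occur for actual scaling functions.
For every dilation matrix and every $r$, each homotopy class of low-pass
filters contains the filter of an $r$-regular multiresolution analysis. It
follows that Gr\"ochenig's theorem fails for {\bf every} dilation matrix with
$q\ge3$ and $n\ge 2q-1$. This also settles the point left open at the end of
\cite{PR}.

The first two sections set up notation and collect the topology we need. The
facts in them are essentially classical. All filters are complex-valued.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Filters, polyphase vectors, and maps defined on tori}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

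Let $\T^n=\R^n/\Z^n$. Let $A$ be an integer matrix with $q=|\det A|\ge2$, and
put $B=A^T$ and $F=B^{-1}\Z^n/\Z^n$. Every subgroup of $\T^n$ of order $q$ has
this form. We do not need $A$ to be expansive until Section 5. Our filters are
those of \cite{PR} divided by $q$.

\begin{definition}
A {\bf low-pass filter} is a function $h_0\in C(\T^n)$ with $h_0(0)=1$ and
$\sum_{w\in F}|h_0(x+w)|^2=1$. A {\bf high-pass family} for $h_0$ consists of
$h_1,\dots,h_{q-1}\in C(\T^n)$ such that
$$
\sum_{w\in F}h_j(x+w)\overline{h_k(x+w)}=\delta_{jk},\qquad 0\le j,k\le q-1 .
$$
\end{definition}

Choose representatives $p_1,\dots,p_q$ of $\Z^n/A\Z^n$. Each $h\in C(\T^n)$ can
be written uniquely as
$$
h(x)=q^{-1/2}\sum_{j=1}^q e^{2\pi i p_j\cdot x}f_j(Bx),
$$
where $f=(f_j):\T^n\to\C^q$ is continuous. We call $f$ the {\bf polyphase
vector} of $h$. If $h'$ has polyphase vector $f'$, then the orthogonality of
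the characters of $F$ gives
$$
\sum_{w\in F}h(x+w)\overline{h'(x+w)}=\langle f(Bx),f'(Bx)\rangle .
$$
Throughout the paper $d=2q-1$, and $S=S^d$ is the unit sphere of $\C^q$, with
base point $v_0=q^{-1/2}(1,\dots,1)$. Low-pass filters correspond exactly to
continuous maps $f:\T^n\to S$ with $f(0)=v_0$. High-pass families correspond to
continuous orthonormal frames of the bundle $f^\perp$, which has rank $q-1$.

The map $\ev:U(q)\to S$, $\ev(g)=gv_0$, is a principal $U(q-1)$-bundle. Let
$\kappa:S\to BU(q-1)$ classify it. We call $f$ {\bf completable} if the
following equivalent conditions hold: $f^\perp$ is trivial; $f=gv_0$ for a
continuous $g:\T^n\to U(q)$; $\kappa f$ is null-homotopic. This property
depends only on the homotopy class of $f$. If $f(0)=v_0$ we may take $g(0)=1$.
For any continuous $g:\T^n\to U(q)$ we have $(gf)^\perp\cong f^\perp$.

For $\emptyset\ne I\subset\{1,\dots,n\}$ let $\T^I\subset\T^n$ be the
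coordinate subtorus. The $k$-skeleton $X_k$ of $\T^n$ is the union of the
$\T^I$ with $|I|\le k$, and $X_0=\{0\}$. Let
$$
c_I:\T^n\to\T^I\to S^{|I|}
$$
be the projection followed by the collapse of all but the top cell. It is
constant on $\T^J$ unless $I\subset J$. If $X$ is a union of coordinate
subtori, then the sum of the suspensions of the $c_I$ is a homotopy equivalence
\begin{equation}\label{split}
\Sigma X\longrightarrow\bigvee_{\T^I\subset X}S^{|I|+1},
\end{equation}
because it is a homology isomorphism of simply connected complexes. The next
lemma goes back in substance to Fox \cite{Fo}, and a case of its first part is
used in \cite{PR}.

\begin{lemma}\label{torus}
(a) If $Y$ is simply connected, then composition with $c_I$ is an injection
$\pi_{|I|}(Y)\to[\T^I,Y]$.

(b) Every continuous $g:\T^n\to U(q)$ with $g(0)=1$ is a pointwise product of
maps $\gamma\circ c_I$ with $\gamma:S^{|I|}\to U(q)$ based.
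\end{lemma}

\begin{proof}
(a) We may assume $k=|I|\ge2$. Let $X$ be the $(k-1)$-skeleton of $\T^I$ and
$\varphi:S^{k-1}\to X$ the attaching map of the top cell. By \eqref{split} the
inclusion $\Sigma X\to\Sigma\T^I$ has a left homotopy inverse, so
$\Sigma\varphi$ is null-homotopic. By the Puppe sequence, two elements of
$\pi_k(Y)$ with the same image in $[\T^I,Y]$ differ by an element of
$(\Sigma\varphi)^*[\Sigma X,Y]=0$.

(b) If $g=1$ on $X_{k-1}$, then $g=\gamma_I\circ c_I$ on each $\T^I$ with
$|I|=k$. Hence $g$ agrees on $X_k$ with $\prod_{|I|=k}\gamma_I\circ c_I$.
Divide by this product and continue.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Completion over spheres and the obstruction groups}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The classes of maps $S^k\to S$ which lift to $U(q)$ form the subgroup
$$
\Lambda_k=\ev_*\pi_k(U(q))=\ker\kappa_*\subset\pi_k(S).
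$$
Put $\mathcal O_k=\pi_k(S)/\Lambda_k$. This group is zero for $k<d$. By a
theorem of Bott \cite{Bt},
$$
\Lambda_d=(q-1)!\,\Z\subset\Z=\pi_d(S).
$$
By Serre's theorem \cite{Se}, $\pi_k(S)$ is finite for $k>d$, and
$\pi_k(U(m))$ is finite for $k\ge 2m$. In particular every $\mathcal O_k$ is
finite.

For $k\le 2d-2=4q-4$ the Freudenthal theorem identifies $\pi_k(S)$ with the
stable group $\pi^s_{k-d}$. In this range the $\Lambda_k$ behave like an ideal.

\begin{lemma}\label{ideal}
If $d\le k\le l\le 4q-4$, then $\Lambda_k\cdot\pi^s_{l-k}\subset\Lambda_l$.
\end{lemma}

\begin{proof}
Since $l\le 2k-2$, each element of $\pi^s_{l-k}$ is represented by a map
$u:S^l\to S^k$. If $\gamma$ lifts $\alpha:S^k\to S$, then $\gamma u$ lifts
$\alpha u$.
\end{proof}

Recall \cite{To} that $\pi_1^s$ and $\pi_2^s$ have order two, with generators
$\eta$ and $\eta^2$, that $\pi_3^s=\Z/24$ with a generator $\nu$ satisfying
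$\eta^3=12\nu$, and that $\pi_4^s=\pi_5^s=0$. Set
$$
\mu_q=\begin{cases}\gcd(24,q-1),& q\text{ odd},\\[2pt]
\frac12\gcd(24,q+2),& q\text{ even}.\end{cases}
$$
The following calculation is of the kind made in \cite{Ke} and \cite{Ma}. We
include it because we need the subgroups $\Lambda_k$ themselves.

\begin{proposition}\label{stems}
Let $q\ge3$. For $j=1,2$ the group $\Lambda_{d+j}$ is $0$ if $q$ is odd and is
$\pi_j^s$ if $q$ is even. Moreover $\Lambda_{d+3}=\mu_q\pi_3^s$.
\end{proposition}

\begin{proof}
Put $m=q-1$, let $U$ be the infinite unitary group, and let
$i:S=U(q)/U(m)\to W=U/U(m)$ be the inclusion. Comparing the homotopy sequences
of the two $U(m)$-bundles, we see that $\alpha\in\Lambda_k$ exactly when
$i_*\alpha$ comes from $\pi_k(U)$. Let $k>d$. Then $\pi_k(U(m))$ is finite and
$\pi_k(U)$ is torsion-free, so $\pi_k(U)$ injects into $\pi_k(W)$. Since
$\alpha$ has finite order, it follows that $\Lambda_k=\ker i_*$.

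The space $W$ is obtained from $\Sigma(\C P^\infty/\C P^{m-1})$, whose bottom
cell is $S$, by attaching cells of dimension at least $4q$ \cite{Ja}. As
$d+3\le 2d-2$, the groups concerned are stable. So we must find the kernel of
$\pi_j^s\to\pi_j^s(Z)$ for $1\le j\le3$, where $Z=S^0\cup e^2\cup e^4$ is the
$2m$-fold desuspension of $\C P^{m+2}/\C P^{m-1}$.

Let $x$ generate $H^2(\C P^\infty)$. We have $Sq^2x^j=jx^{j+1}$, and there are
classes $y_0,y_1$ in the $K$-theory of $Z$ with
\begin{align*}
\operatorname{ch}y_0&=(e^x-1)^m=x^m+\tfrac m2x^{m+1}
 +\tfrac{m(3m+1)}{24}x^{m+2},\\
\operatorname{ch}y_1&=(e^x-1)^{m+1}=x^{m+1}+\tfrac{m+1}2x^{m+2}.
\end{align*}
The complex $e$-invariant of $\nu$ is $\pm1/12$ \cite{Ad}. This means that if
the Chern character of a class on $S^0\cup_{a\nu}e^4$ has coefficient $1$ on
the bottom cell, then its coefficient on the top cell is $\pm a/12$ modulo $1$.

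Suppose $m$ is odd. Then $e^2$ is attached by $\eta$. So $\eta$ and $\eta^2$
are killed, and $\pi_3^s(S^0\cup e^2)=\Z/12$ is generated by $\nu$. Hence $e^4$
is attached by some $a\nu$. Pulling $y_0$ back to $S^0\cup_{a\nu}e^4$ gives
$a\equiv\pm m(3m+1)/2 \pmod{12}$. The kernel in $\pi_3^s$ is generated by
$\gcd(12,a)\nu$, and
$$
\gcd(12,a)=\tfrac12\gcd(24,m(3m+1))=\tfrac12\gcd(24,m+3)=\mu_q .
$$

Suppose $m$ is even. Then the $2$-skeleton is $S^0\vee S^2$, so $\eta$ and
$\eta^2$ survive, and $e^4$ is attached by a class $(a\nu,\eta)$. The kernel in
$\pi_3^s$ is generated by $2a\nu$. The class $y_0-\frac m2y_1$ comes from
$Z/S^2=S^0\cup_{a\nu}e^4$, and its Chern character is
$x^m-\frac{m(3m+5)}{24}x^{m+2}$. Thus $2a\equiv\pm m(3m+5)\pmod{24}$. Since
$3m+5$ is prime to $24$, we get $\gcd(24,2a)=\gcd(24,m)=\mu_q$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Which low-pass filters can be completed}
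%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We attach two sets of invariants to a based map $f:\T^n\to S$.

The first comes from trying to make $f$ constant, one skeleton at a time. Put
$f^{(1)}=f$. Suppose that $f^{(k)}$ has been defined and equals $v_0$ on
$X_{k-1}$. For $|I|=k$ its restriction to $\T^I$ has the form $f_I\circ c_I$,
with $f_I:S^k\to S$. Let $o_I\in\mathcal O_k$ be the class of $f_I$. If one of
these classes is non-zero we stop. Otherwise the homotopy lifting property
gives based maps $\gamma_I:S^k\to U(q)$ with $\ev\circ\gamma_I=f_I$, and we set
\begin{equation}\label{elim}
f^{(k+1)}=\Big(\prod_{|I|=k}\gamma_I\circ c_I\Big)^{-1}f^{(k)} .
\end{equation}
This map equals $v_0$ on $X_k$, so the procedure can be repeated.

The second set is defined directly from $f$. Let $|I|\ge d$, and give $\T^I$
its coordinate framing. Replace $f|\T^I$ by a homotopic smooth map. The inverse
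image of a regular value is a closed manifold of dimension $|I|-d$ with a
framed normal bundle in $\T^I$, and so it is stably framed. By the
Pontryagin--Thom construction it defines
$$
\beta_I(f)\in\pi^s_{|I|-d},
$$
which depends only on the homotopy class of $f$. For $|I|=d$ this is the degree
of $f|\T^I$.

\begin{theorem}\label{main}
Let $h_0$ be a low-pass filter on $\T^n$, with polyphase vector $f$.

(a) For every $n$, the classes $o_I$ which the procedure produces are
independent of the choices made. The filter $h_0$ has a high-pass family if and
only if all of them vanish.

(b) If $n\le 4q-4$, then $h_0$ has a high-pass family if and only if
$$
\beta_I(f)\in\Lambda_{|I|}\qquad\text{for every $I$ with }|I|\ge 2q-1 .
$$
\end{theorem}

\begin{proof}
(a) The bundles $(f^{(k)})^\perp$ and $f^\perp$ are isomorphic. So for $|I|=k$
the restriction of $\kappa f$ to $\T^I$ is homotopic to $\kappa f_Ic_I$. By
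Lemma \ref{torus}(a), the class $\kappa_*[f_I]$ is determined by $f$, and it is
zero if $f$ is completable. Since $\ker\kappa_*=\Lambda_k$, the same is true of
$o_I$. Conversely, if the procedure never stops, then $f^{(n+1)}$ is constant
and $f^\perp$ is trivial.

(b) Since $n\le 2d-2$, the set $[\T^n,S]$ coincides with the abelian group of
stable homotopy classes. By \eqref{split}, each of its elements has a unique
expansion
$$
[f]=\sum_I\alpha_I(f)\,c_I,\qquad \alpha_I(f)\in\pi^s_{|I|-d}=\pi_{|I|}(S).
$$
Let $\mathcal M$ be the subgroup on which $\alpha_I\in\Lambda_{|I|}$ for all
$I$. Any stable map $u:\T^n\to S^k$ has a similar expansion, and so Lemma
\ref{ideal} gives
\begin{equation}\label{absorb}
\alpha\circ u\in\mathcal M\qquad\text{whenever }\alpha\in\Lambda_k,\ k\le n .
\end{equation}

We first check that the stated condition means $[f]\in\mathcal M$. The framing
of $\T^I$ gives a stable Pontryagin--Thom map $\tau_I:S^{|I|}\to\T^I$, of
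degree $\pm1$ on the top cell, and $\beta_I(f)=\pm f\tau_I$. Therefore
$$
\pm\beta_I(f)=\pm\alpha_I(f)+\sum_{J\subsetneq I}\alpha_J(f)\,(c_J\tau_I).
$$
If $\alpha_J(f)\in\Lambda_{|J|}$ for all $J\subsetneq I$, then the last sum
lies in $\Lambda_{|I|}$ by Lemma \ref{ideal}. The equivalence now follows by
induction on $|I|$.

Next we show that
\begin{equation}\label{invariant}
[f]\in\mathcal M\ \Longrightarrow\ [gf]\in\mathcal M
\qquad\text{for every based }g:\T^n\to U(q).
\end{equation}
By Lemma \ref{torus}(b) we may assume that $g=\gamma\circ c_J$. Put $j=|J|$,
and define $\chi:S^j\times S\to S$ by $\chi(s,v)=\gamma(s)v$. The stable class
$$
\chi-(\ev\circ\gamma)\,\mathrm{pr}_1-\mathrm{pr}_2
$$
vanishes on $S^j\vee S$. It therefore factors through a stable map
$\theta:S^j\wedge S\to S$, that is, through an element of $\pi_j^s$. Compose
with $(c_J,f):\T^n\to S^j\times S$, and let $\Delta:\T^n\to\T^n\wedge\T^n$ be
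the reduced diagonal. We obtain
$$
[gf]=[f]+(\ev\circ\gamma)\,c_J
+\sum_I\theta\circ(1\wedge\alpha_I(f))\circ(c_J\wedge c_I)\circ\Delta .
$$
The first two terms on the right lie in $\mathcal M$. The stable stems are
graded commutative, so
$\theta\circ(1\wedge\alpha_I(f))=\pm\alpha_I(f)\circ\theta_I$, where
$\theta_I:S^{j+|I|}\to S^{|I|}$ represents the same element of $\pi_j^s$ as
$\theta$. Thus every term of the sum is of the form \eqref{absorb}. This proves
\eqref{invariant}.

The constant map $v_0$ lies in $\mathcal M$, so by \eqref{invariant} every
completable $f$ does. Conversely, let $[f]\in\mathcal M$. By \eqref{elim} and
\eqref{invariant}, each $f^{(k)}$ which is defined lies in $\mathcal M$. It is
constant on $X_{k-1}$, so restricting its expansion to the subtori shows that
$\alpha_J(f^{(k)})=0$ for $|J|<k$, and then that $\alpha_I(f^{(k)})=[f_I]$ for
$|I|=k$. Hence $o_I=0$. The procedure never stops, and $f$ is completable by
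(a).
\end{proof}

When $n\le 2q-2$ there is no condition to check. When $q=2$ the map $\ev$ has a
section, so all the $\mathcal O_k$ vanish. These two cases make up the
existence statement of \cite[Theorem 3.1]{PR}. In every other case the map
$f=c_I$ with $|I|=d$ is not completable, since its degree on $\T^I$ is not
divisible by $(q-1)!$. Combining Theorem \ref{main}(b) with Section 2 we obtain
the following explicit test.

\begin{corollary}\label{explicit}
Suppose that $q=3$ and $n\le8$, or that $q\ge4$ and $n\le 2q+4$. A low-pass
filter with polyphase vector $f$ has a high-pass family if and only if all of
the following hold:
\begin{enumerate}
\item[(i)] $(q-1)!$ divides the degree of $f|\T^I$ whenever $|I|=2q-1$;
\item[(ii)] if $q$ is odd, $\beta_I(f)=0$ in $\Z/2$ whenever $|I|$ is $2q$ or
$2q+1$;
\item[(iii)] $\mu_q$ divides $\beta_I(f)\in\Z/24$ whenever $|I|=2q+2$.
\end{enumerate}
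\end{corollary}

For instance, when $n=5$ and $q=3$ the filters with no high-pass family are
exactly those of odd degree. For even $q$ the degrees alone decide the question
up to $n=2q+1$. If $q\equiv0$ or $8\pmod{12}$, then $\mu_q=1$ and they decide
it up to $n=2q+4$. We do not have a closed form for all $n$, since the groups
$\mathcal O_k$ are not known in general.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Completions with no loss of localization}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $n$ and $q$ are arbitrary. We write an orthonormal frame of
$f^\perp$ as a $q\times(q-1)$ matrix function $V$ with $V^*V=1$ and $f^*V=0$.
Its columns are the polyphase vectors of a high-pass family. Estimates for $f$
and $V$ translate into estimates for the filters, with constants depending also
on $A$ and the $p_j$. The degree of a trigonometric polynomial means its
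largest degree in any one variable.

\begin{theorem}\label{linear}
There is a constant $C$, depending only on $n$ and $q$, with the following
properties.

(a) If $f:\T^n\to S$ is completable and $L$-Lipschitz, with $L\ge1$, then
$f^\perp$ has a $CL$-Lipschitz orthonormal frame $V$. This frame is $C^r$,
smooth or real-analytic whenever $f$ is. If $f$ is $C^r$ and
$\|\partial^\alpha f\|_\infty\le L^{|\alpha|}$ for $|\alpha|\le r$, then
$$
\|\partial^\alpha V\|_\infty\le C(n,q,r)\,L^{|\alpha|}
\qquad\text{for }|\alpha|\le r .
$$

(b) If $f:\T^n\to S$ is any trigonometric polynomial of degree at most $N$,
with $N\ge1$, then $f^\perp$ has an orthonormal frame $V$ whose Fourier
coefficients satisfy
$$
\sum_{k\in\Z^n}e^{|k|/(CN)}\,\|\widehat V(k)\|^2\le C .
$$
\end{theorem}

\begin{proof}
All constants and auxiliary choices below depend only on $n$ and $q$, unless
$f$ is mentioned.

\smallskip
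{\it Step 1: a classifying space with finite homotopy groups.}
Let $Y\to BU(q-1)$ be the $(d-1)$-connected cover. Thus $\pi_k(Y)=0$ for $k<d$,
while for $k\ge d$ the group $\pi_k(Y)$ maps isomorphically to
$\pi_k(BU(q-1))=\pi_{k-1}(U(q-1))$. The latter is finite because
$k-1\ge 2(q-1)$. So all the homotopy groups of $Y$ are finite. Since $S$ is
$(d-1)$-connected, $\kappa$ lifts to a map $\kappa':S\to Y$.

We claim that $\kappa'f$ is null-homotopic whenever $f:\T^n\to S$ is
completable. Suppose that it has been deformed so as to be constant on
$X_{k-1}$. On each $\T^I$ with $|I|=k$ it is then of the form $u_I\circ c_I$.
As $\kappa f$ is null-homotopic, Lemma \ref{torus}(a) shows that $[u_I]$ maps
to zero in $\pi_k(BU(q-1))$. Hence $[u_I]=0$, and we can deform the map so as
to be constant on $X_k$. The claim follows by induction.

\smallskip
{\it Step 2: a model with finite skeleta.}
We use two standard facts about simplicial sets \cite[\S\S9, 16]{May}. First,
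$Y$ is weakly equivalent to the realization of a minimal Kan complex
$\mathcal Y$, that is, one in which simplices that are homotopic relative to
their boundary are equal. Second, for any simplicial set $K$, realization is a
bijection from simplicial homotopy classes of maps $K\to\mathcal Y$ to homotopy
classes of maps $|K|\to|\mathcal Y|$. The complex $\mathcal Y$ has one vertex,
and at most $|\pi_k(Y)|$ of its $k$-simplices have any given boundary. By
induction it has only finitely many simplices in each dimension.

The skeleton of $|\mathcal Y|$ of dimension $\max(n+1,d)$ is therefore compact.
Over it, we represent the pull-back of the universal bundle of rank $q-1$ as
the range of a continuous function $P$ whose values are orthogonal projections
on a fixed finite-dimensional Hilbert space.

Triangulate $S$ by a finite complex $K$, with ordered vertices, whose simplices
have diameter at most $1/4$. Represent $\kappa'$ by a simplicial map
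$\sigma:K\to\mathcal Y$. There is then a continuous matrix function $\Psi$ on
$S$ such that $\Psi(v)$ maps the range of $P(\sigma v)$ isometrically onto
$v^\perp$ and vanishes on its orthogonal complement.

\smallskip
{\it Step 3: a controlled null-homotopy.}
Now let $f$ be as in (a). Cut $\T^n$ into $M^n$ equal cubes, and cut each cube
in the standard way into $n!$ simplices. Call this triangulation $T$. Take
$M=\lceil C_1L\rceil$, with $C_1\ge3$ so large that $2\sqrt n/C_1$ is less than
a Lebesgue number for the cover of $S$ by the open stars of $K$. Then $f$ maps
each vertex star of $T$ into an open star of $K$. So $f$ has a simplicial
approximation $f':T\to K$, which is homotopic to $f$ and satisfies
$|f-f'|\le1/4$. Order the vertices of $T$ so that $f'$ is weakly increasing.
Then $f'$ is a map of simplicial sets, and by Step 1 there is a simplicial
homotopy
$$
H:T\times\Delta^1\to\mathcal Y
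$$
from $\sigma f'$ to the constant map.

After we rescale $\T^n$ by the factor $M$, the ordered simplices of
$T\times\Delta^1$ are translates of simplices from a fixed finite list. On each
of them $H$ is the characteristic map of one of the finitely many simplices of
$\mathcal Y$ of dimension at most $n+1$. Thus the restrictions of $P\circ H$ to
the simplices belong, up to translation, to a fixed finite set of continuous
functions. The same holds for $\Psi\circ f'$. In the rescaled space a segment
of length at most one meets a bounded number of simplices. Consequently there
is a non-decreasing function $\omega$, with $\omega(0+)=0$ and {\bf independent
of $f$ and $L$}, such that
\begin{align*}
\|P(H(x,s))-P(H(y,t))\|&\le\omega(M|x-y|+|s-t|),\\
\|\Psi(f'(x))-\Psi(f'(y))\|&\le\omega(M|x-y|).
\end{align*}

\smallskip
{\it Step 4: a frame with a uniform modulus of continuity.}
Fix an integer $J$ with $\omega(1/J)\le1/2$, and put $P_j(x)=P(H(x,j/J))$. The
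projection $P_J$ is constant; let $E$ be an isometry of $\C^{q-1}$ onto its
range. With $\Pi=1-ff^*$, define
$$
R=\Pi\,(\Psi\circ f')\,P_0P_1\cdots P_{J-1}E .
$$
If $z$ is in the range of $P_{j+1}(x)$, then $|P_j(x)z|\ge|z|/2$. If
$z\perp f'(x)$, then $|\Pi(x)z|\ge|z|/2$. So the singular values of $R(x)$ lie
in $[2^{-J-1},1]$, and $V_0=R(R^*R)^{-1/2}$ is an orthonormal frame of
$f^\perp$. The map $R\mapsto R(R^*R)^{-1/2}$ is uniformly continuous on the
compact set of matrices with such singular values. Hence
$$
\|V_0(x)-V_0(y)\|\le\omega'(L|x-y|),
$$
where $\omega'\le2$ is again a fixed non-decreasing function with
$\omega'(0+)=0$.

\smallskip
{\it Step 5: smoothing.}
Choose $\delta>0$ with $\omega'(\delta)\le1/20$. The product Fej\'er kernel of
degree $\lceil C_2L\rceil$ has mass $O(1/(\delta C_2))$ outside the ball of
radius $\delta/L$. For a suitable $C_2$, its convolution with $V_0$ is
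therefore a matrix trigonometric polynomial $Q$ with
$$
\deg Q\le\lceil C_2L\rceil,\qquad\|Q\|_\infty\le1,\qquad
\|Q-V_0\|_\infty\le1/10 .
$$
Since $\Pi V_0=V_0$, we have $\|\Pi Q-V_0\|_\infty\le1/10$, and so
$\|Q^*\Pi Q-1\|_\infty\le1/5$. We define
\begin{equation}\label{frame}
V=\Pi Q\,(Q^*\Pi Q)^{-1/2}.
\end{equation}
This is an orthonormal frame of $f^\perp$. It is obtained by applying a fixed
real-analytic function to the pair $(f,Q)$, whose values stay in a fixed
compact subset of the domain of that function. Bernstein's inequality gives
$\|\partial^\alpha Q\|_\infty\le(2\pi\lceil C_2L\rceil)^{|\alpha|}$. Part (a)
now follows from the chain rule.

\smallskip
{\it Step 6: finite filters.}
Let $f$ be as in (b). Then $f^*f=1$ is an identity of Laurent polynomials, so
the kernel of $f^*$ is a finitely generated projective module over
$\C[z_1^{\pm1},\dots,z_n^{\pm1}]$. Such modules are free, by Swan's extension
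of the Quillen--Suslin theorem \cite{Sw}. A basis trivializes $f^\perp$, so $f$
is completable. By Bernstein's inequality we may apply Steps 3--5 with
$L=2\pi nN$. Then $\Pi Q$ and $Q^*\Pi Q$ are trigonometric polynomials of
degree $O(N)$ and of norm at most one.

If $G$ is a trigonometric polynomial of degree at most $D$ with
$\|G\|_\infty\le1$, then Taylor's formula and Bernstein's inequality give
$$
\|G(x+iy)-G(x)\|\le e^{2\pi D\sum|y_j|}-1 .
$$
So there is a $c>0$ such that, for $\max|y_j|\le c/N$, the entire extensions of
our two polynomials satisfy $\|\Pi Q\|\le2$ and $\|Q^*\Pi Q-1\|\le1/2$. The
binomial series then extends \eqref{frame} holomorphically to this region, with
$\|V\|\le3$. Apply Parseval's identity to $V(\cdot+iy)$ at the $2^n$ points
$y=(\pm c/N,\dots,\pm c/N)$ and add the results. This gives (b).
\end{proof}

The linear growth in $L$ and $N$ cannot be improved. Indeed $ff^*=1-VV^*$, so
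$\|\partial_j(ff^*)\|\le2\|\partial_jV\|$ pointwise, and one may take
$f=q^{-1/2}(e^{2\pi iNx_1},1,\dots,1)$. In case (b) the columns of $\Pi Q$ are
also of some interest. They are finite filters of degree $O(N)$, exactly
orthogonal to $f$, whose Gram matrix lies between $4/5$ and $1$.

Triviality of a bundle does not by itself imply such an estimate. There is an
$O(N)$-Lipschitz map $\T^2\to\C P^1$ which is constant outside two fixed
disjoint squares and has degrees $N^2$ and $-N^2$ on them. The induced line
bundle is trivial. But for any smooth unit section $s$, Stokes' theorem shows
that the integral of $s^*ds$ around the first square has modulus $2\pi N^2$. So
the Lipschitz constant of $s$ is at least of order $N^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regular multiresolution analyses which have no integrable wavelets}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

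We now assume that $A$ is a dilation matrix, so that all its eigenvalues have
modulus greater than one. Fix a norm on $\R^n$ and a $\lambda>1$ such that
$|Bx|\ge\lambda|x|$. A multiresolution analysis $(\mathcal V_j)$ is
{\bf $r$-regular} if it has an orthonormal scaling function $\phi\in C^r$ whose
derivatives of order at most $r$ decrease faster than any power. Its low-pass
filter is given by $\hat\phi(B\xi)=h_0(\xi)\hat\phi(\xi)$.

For a trigonometric polynomial $a$ with $a(0)=1$ we write
$$
\Phi_a(\xi)=\prod_{j\ge1}a(B^{-j}\xi).
$$
We recall that this product converges locally uniformly, vanishes only where
one of its factors does, grows at most polynomially, and is the Fourier
transform of a compactly supported distribution.

Call $h\in C(\T^n)$ {\bf admissible} if it does not vanish identically on any
coset of $F$. Equivalently, its polyphase vector has no zeros. After
normalization that vector gives a map $\T^n\to S$, and a path of admissible
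functions gives a homotopy of such maps.

We shall gain smoothness by multiplying a mask by a high power of a
non-negative mask and then orthonormalizing. Devices of this kind are used in
\cite{St}, \cite{Bo1} and \cite{Ha}. The additional difficulty here is to keep
the translates stable while the homotopy class is prescribed. The first lemma
handles this by general position.

\begin{lemma}\label{generic}
Every low-pass filter $h$ can be joined through admissible functions to a
trigonometric polynomial $u$ with $u(0)=1$ such that each coset of $\Z^n$ in
$\R^n$ contains a point at which $\Phi_u\ne0$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(2\sqrt q)$, and choose a ball $\Omega\subset\R^n$ about $0$
on which $|h|>\varepsilon$. If $\|u-h\|_\infty<\varepsilon$, then $u$ is
admissible and has no zeros in $\Omega$. Choose $\ell\ge1$ with
$B^\ell\Omega\supset[0,1]^n$, and let $D=(n+1)\ell$. For $y\in\T^n$ put
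$$
\mathcal T(y)=\bigcup_{j=1}^D\{x\in\T^n:B^jx=y\}.
$$
Let $\mathcal E$ be the finite set of $y\in\T^n$ such that $B^jy=y$ for some
$1\le j\le D$. If $y\notin\mathcal E$, then the $D$ sets in this union are
disjoint.

Let $\mathcal P$ be the space of trigonometric polynomials of degree at most
$N_0$, where $N_0\ge n$ is so large that some element of $\mathcal P$ is within
$\varepsilon$ of $h$. Evaluation at any $n+1$ distinct points of $\T^n$ maps
$\mathcal P$ onto $\C^{n+1}$. We claim that almost every $u\in\mathcal P$ has
\begin{enumerate}
\item[(i)] no zeros in $\mathcal T(y)$ for $y\in\mathcal E$, and
\item[(ii)] at most $n$ zeros in $\mathcal T(y)$ for every $y\in\T^n$.
\end{enumerate}
Condition (i) excludes finitely many hyperplanes. For (ii), fix $1\le j_i\le D$
and $k_i\in\Z^n$ for $0\le i\le n$. Let $y$ range over the open subset of
$\R^n$ on which the points $x_i(y)=B^{-j_i}(y+k_i)$ are distinct modulo $\Z^n$.
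The pairs $(y,u)$ with $u(x_i(y))=0$ for all $i$ form a smooth manifold of
dimension
$$
n+\dim_\R\mathcal P-2(n+1)<\dim_\R\mathcal P .
$$
Its projection to $\mathcal P$ has measure zero. There are only countably many
choices of the $j_i$ and $k_i$, so the claim follows.

Fix $u\in\mathcal P$ satisfying (i), (ii) and $\|u-h\|_\infty<\varepsilon$. Let
$y\in\T^n$. The preimages of a point under $B$ form a coset of $F$. So by
admissibility there are points $y_0=y,y_1,\dots,y_D$ with $By_j=y_{j-1}$ and
$u(y_j)\ne0$ for $j\ge1$. The $n+1$ sets
$$
\mathcal T_i=\bigcup_{j=1}^{\ell}\{x\in\T^n:B^jx=y_{i\ell}\},
\qquad 0\le i\le n,
$$
lie in $\mathcal T(y)$, and are disjoint if $y\notin\mathcal E$. By (i) or
(ii), some $\mathcal T_i$ contains no zero of $u$. Choose $x\in\Omega$ with
$B^\ell x\equiv y_{i\ell}$ modulo $\Z^n$, and put $\xi=B^{(i+1)\ell}x$. Then
$\xi\equiv y$. The point $B^{-j}\xi$ represents $y_j$ for $j\le i\ell$,
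represents a point of $\mathcal T_i$ for $i\ell<j\le(i+1)\ell$, and lies in
$\Omega$ for larger $j$. Hence $u(B^{-j}\xi)\ne0$ for all $j\ge1$.

The segment from $h$ to $u$ consists of admissible functions, and so do the
non-zero scalar multiples of $u$. Thus $u/u(0)$ has the required properties.
\end{proof}

\begin{lemma}\label{decay}
There is a trigonometric polynomial $b$ with $b(0)=1$, with $b=0$ on
$F\setminus\{0\}$, and with $0<b<1$ off $F$. For some $\epsilon>0$ it satisfies
$\Phi_b(\xi)=O(|\xi|^{-\epsilon})$, and $\Phi_b(\xi)>0$ for $\xi\notin\Z^n$.
\end{lemma}

\begin{proof}
The function $t(x)=n^{-1}\sum_i\sin^2(\pi(Bx)_i)$ takes values in $[0,1]$ and
vanishes exactly on $F$. So we may take
$$
b(x)=(1-t(x))\Big|q^{-1}\sum_{j=1}^q e^{2\pi ip_j\cdot x}\Big|^2+t(x)/2 .
$$
If $\xi\notin\Z^n$, then no $B^{-j}\xi$ with $j\ge1$ lies in $B^{-1}\Z^n$, and
so $\Phi_b(\xi)>0$.

Let $\rho(x)$ be the distance from $x$ to $\Z^n$, and put
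$R(x)=\rho(Bx)/(\lambda\rho(x))$ for $x\notin\Z^n$. Near $0$ we have $R\ge1$.
Near $w\in F\setminus\{0\}$ we have $b(x)=O(|x-w|^2)$, while $R(x)$ is
comparable to $|x-w|$. Thus $b\le\min(R,1)$ on an open neighborhood of $F$,
with $0$ removed. Off that neighborhood, $b$ is bounded away from $1$ and $R$
is bounded away from $0$. So $b\le R^\gamma$ on $\T^n\setminus\{0\}$ for some
$\gamma\in(0,1]$. The resulting product telescopes, and for $\xi\notin\Z^n$ and
every $k$ we get
$$
\Phi_b(\xi)\le\prod_{j=1}^kR(B^{-j}\xi)^\gamma
=\lambda^{-k\gamma}\Big(\frac{\rho(\xi)}{\rho(B^{-k}\xi)}\Big)^\gamma .
$$
Choose $\delta>0$ so that $\rho(x)=|x|$ for $|x|\le\delta$. Given
$|\xi|>\delta$, take the least $k$ with $|B^{-k}\xi|\le\delta$. Then
$\rho(B^{-k}\xi)\ge\delta/\|B\|$ and $|\xi|\le\delta\|B\|^k$. As $\rho$ is
bounded, this gives the estimate with $\epsilon=\gamma\log\lambda/\log\|B\|$.
It extends to $\xi\in\Z^n$ by continuity.
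\end{proof}

\begin{theorem}\label{realize}
Let $A$ be a dilation matrix, $h$ a low-pass filter for $A$, and $r\ge0$ an
integer. There is an $r$-regular multiresolution analysis $(\mathcal V_j)$ for
$A$ with the following properties.
\begin{enumerate}
\item[(i)] The integer translates of a compactly supported $C^r$ function form
a Riesz basis of $\mathcal V_0$.
\item[(ii)] There is an orthonormal scaling function whose derivatives of order
at most $r$ decay exponentially. Its low-pass filter $h_0$ is real-analytic,
and the polyphase vectors of $h_0$ and $h$ are homotopic.
\item[(iii)] If $h$ has no high-pass family, then
$\mathcal V_1\ominus\mathcal V_0$ has no Riesz basis consisting of the integer
translates of finitely many functions with continuous Fourier transforms.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u$ and $b$ from the two lemmas, and put $a=ub^N$. For large $N$,
$$
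\Phi_a(\xi)=\Phi_u(\xi)\Phi_b(\xi)^N=O(|\xi|^{-r-n-1}).
$$
So $\Phi_a$ is the Fourier transform of a compactly supported $C^r$ function
$\phi_0$, and $G(x)=\sum_{k\in\Z^n}|\Phi_a(x+k)|^2$ is a trigonometric
polynomial. It is positive on $\Z^n$ because $\Phi_a(0)=1$, and positive
elsewhere by the two lemmas. Hence the translates of $\phi_0$ are a Riesz basis
of their closed span $\mathcal V_0$. Since $\phi_0$ is refinable and has
integral one, the dilates of $\mathcal V_0$ form a multiresolution analysis
(see \cite{Wo}). This proves (i).

An orthonormal scaling function is given by $\hat\phi=G^{-1/2}\Phi_a$. The
Fourier coefficients of $G^{-1/2}$ decay exponentially, and therefore so do the
derivatives of $\phi$ of order at most $r$. The low-pass filter of $\phi$ is
$h_0=uw$, where
$$
w(x)=b(x)^N\big(G(x)/G(Bx)\big)^{1/2}\ge0 .
$$
The function $u\cdot(1-s+sw)$ has the same zeros as $u$ for $0\le s<1$, and is
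the low-pass filter $h_0$ for $s=1$. So this path is admissible, which proves
(ii).

For (iii), let $f$ be the polyphase vector of $h_0$. Each
$\psi\in\mathcal V_1$ satisfies $\hat\psi(B\xi)=h_\psi(\xi)\hat\phi(\xi)$ for a
unique $h_\psi\in L^2(\T^n)$. Let $f_\psi$ be the polyphase vector of $h_\psi$.
The map $\psi\mapsto f_\psi$ is unitary from $\mathcal V_1$ onto
$L^2(\T^n,\C^q)$. It turns integer translations into multiplications by
characters, and carries $\mathcal V_1\ominus\mathcal V_0$ onto the $L^2$
sections of $f^\perp$. The continuous function $\hat\phi$ is non-zero somewhere
on each coset of $\Z^n$. So if $\hat\psi$ is continuous, then $h_\psi$ and
$f_\psi$ have continuous representatives.

Suppose that $\psi_1,\dots,\psi_s$ generate a Riesz basis of the kind described
in (iii). Then $f_{\psi_1}(x),\dots,f_{\psi_s}(x)$ is a basis of $f(x)^\perp$
for almost every $x$, with Gram matrix bounded below uniformly in $x$. By
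continuity this holds for every $x$. So $f^\perp$ is trivial, and by (ii) the
filter $h$ has a high-pass family.
\end{proof}

\begin{corollary}
For a dilation matrix $A$ and an integer $r\ge0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $q=2$ or $n\le 2q-2$;
\item[(ii)] every $r$-regular multiresolution analysis for $A$ has $r$-regular
orthonormal wavelets;
\item[(iii)] for every $r$-regular multiresolution analysis for $A$, the space
$\mathcal V_1\ominus\mathcal V_0$ has a Riesz basis consisting of the integer
translates of finitely many integrable functions.
\end{enumerate}
\end{corollary}

\begin{proof}
That (i) implies (ii) is Gr\"ochenig's theorem \cite[theorem 5.15]{Wo},
together with the usual explicit formula when $q=2$. Clearly (ii) implies
(iii). If (i) fails, let $h$ be the filter with polyphase vector $c_I$, where
$|I|=2q-1$. We saw in Section 3 that it has no high-pass family. Integrable
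functions have continuous Fourier transforms, so Theorem \ref{realize} shows
that (iii) fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} J.~F. Adams, \emph{On the groups $J(X)$. IV}, Topology \textbf{5}
(1966), 21--71.

\bibitem{AK} R. Ashino and M. Kametani, \emph{A lemma on matrices and a
construction of multi-wavelets}, Math. Japon. \textbf{45} (1997), 267--287.

\bibitem{Bt} R. Bott, \emph{The space of loops on a Lie group}, Michigan Math.
J. \textbf{5} (1958), 35--61.

\bibitem{Bo1} M. Bownik, \emph{The construction of $r$-regular wavelets for
arbitrary dilations}, J. Fourier Anal. Appl. \textbf{7} (2001), 489--506.

\bibitem{Bo2} M. Bownik, \emph{Meyer wavelets for rational dilations},
arXiv:2501.17448.

\bibitem{BT} G. Boyde and N. Taggart, \emph{Realification of stably trivial
vector bundles}, arXiv:2606.26837.

\bibitem{CG} C.~A. Cabrelli and M.~L. Gordillo, \emph{Existence of
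multiwavelets in $\R^n$}, Proc. Amer. Math. Soc. \textbf{130} (2002),
1413--1424.

\bibitem{FW} S. Ferry and S. Weinberger, \emph{Quantitative algebraic topology
and Lipschitz homotopy}, Proc. Natl. Acad. Sci. USA \textbf{110} (2013),
19246--19250.

\bibitem{Fo} R.~H. Fox, \emph{Homotopy groups and torus homotopy groups}, Ann.
of Math. \textbf{49} (1948), 471--510.

\bibitem{Gr} K. Gr\"ochenig, \emph{Analyse multi-\'echelles et bases
d'ondelettes}, C. R. Acad. Sci. Paris S\'er. I \textbf{305} (1987), 13--15.

\bibitem{Ha} B. Han, \emph{Compactly supported tight wavelet frames and
orthonormal wavelets of exponential decay with a general dilation matrix}, J.
Comput. Appl. Math. \textbf{155} (2003), 43--67.

\bibitem{Hu} Y. Hu, \emph{Metastable complex vector bundles over complex
projective spaces}, arXiv:2202.11800.

\bibitem{Ja} I.~M. James, \emph{The Topology of Stiefel Manifolds}, Cambridge
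Univ. Press, 1976.

\bibitem{JM} R.-Q. Jia and C.~A. Micchelli, \emph{Using the refinement
equations for the construction of pre-wavelets II: powers of two}, Curves and
Surfaces, Academic Press, 1991, 209--246.

\bibitem{Ke} M.~A. Kervaire, \emph{Some nonstable homotopy groups of Lie
groups}, Illinois J. Math. \textbf{4} (1960), 161--169.

\bibitem{Ma} H. Matsunaga, \emph{The homotopy groups $\pi_{2n+i}(U(n))$ for
$i=3,4$ and $5$}, Mem. Fac. Sci. Kyushu Univ. Ser. A \textbf{15} (1961),
72--81.

\bibitem{May} J.~P. May, \emph{Simplicial Objects in Algebraic Topology}, Van
Nostrand, 1967.

\bibitem{PR} J.~A. Packer and M.~A. Rieffel, \emph{Wavelet filter functions,
the matrix completion problem, and projective modules over $C(\T^n)$}, J.
Fourier Anal. Appl. \textbf{9} (2003), 101--116; arXiv:math/0107231.

\bibitem{Se} J.-P. Serre, \emph{Groupes d'homotopie et classes de groupes
ab\'eliens}, Ann. of Math. \textbf{58} (1953), 258--294.

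\bibitem{St} R.~S. Strichartz, \emph{Wavelets and self-affine tilings}, Constr.
Approx. \textbf{9} (1993), 327--346.

\bibitem{Sw} R.~G. Swan, \emph{Projective modules over Laurent polynomial
rings}, Trans. Amer. Math. Soc. \textbf{237} (1978), 111--120.

\bibitem{To} H. Toda, \emph{Composition Methods in Homotopy Groups of Spheres},
Princeton Univ. Press, 1962.

\bibitem{Va} P. Vaidyanathan, \emph{Homotopical stable ranks for certain
$C^*$-algebras}, arXiv:1710.10009.

\bibitem{Wo} P. Wojtaszczyk, \emph{A Mathematical Introduction to Wavelets},
Cambridge Univ. Press, 1997.

\end{thebibliography}

\end{document}
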